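# Learning from single-student queries in a tree committee machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** Queries that bisect the version space of a neural network are usually selected with a large committee of students. We prove that in a tree committee machine a single student is enough. For every atomless prior and every network size, a query orthogonal to the weights of one Gibbs student gains at least half a nat on average, the best guarantee possible from one sample. The generalization error decays exponentially, with a decay constant bounded below independently of the number of hidden units. For the uniform prior we show that the decay has an exact exponent. It is strictly larger than for a perceptron, because majority voting produces Condorcet cycles, and in large networks it reaches 83% of the one-bit limit.

---

A learner that chooses its own inputs obtains at most one bit from each binary label, and obtains the whole bit when the input bisects the version space. For the tree committee machine (TCM), Sollich [1] proposed to construct such minimum entropy queries by making the input to each hidden unit orthogonal to the posterior mean of its weights. His replica calculation indicates that this works in the limit of many inputs and hidden units. The mean, however, must be estimated from a committee of students drawn from the posterior, and the calculation takes this committee to be infinite. Drawing students is the expensive step, so it is natural to ask how few are needed. We show that one suffices, without a thermodynamic limit and without assuming that the hidden units decouple.

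For the query by committee algorithm [2], Freund *et al.* [3] proved that a uniform lower bound on the information gain implies exponential decay of the error. They established such a bound for perceptrons, whose version spaces are convex. Later work gives general convergence criteria [4] and replica results for pool-based selection [5]. Specially designed membership query algorithms are known for halfspaces [6] and nonoverlapping networks [7]; see also Ref. [8]. Querying on the current student's decision boundary goes back to Kinzel and Ruján [9], and querying at a posterior sample is familiar in one-dimensional search [10]. We know of no earlier prior-independent information guarantee for the nonconvex version spaces of a TCM, and no exact exponent for its Bayesian query learning at finite size.

The network has $N=Kn$ inputs, with $n\ge2$ and $K$ odd. Its weights $w=(w_1,\dots,w_K)$ are unit vectors in $\mathbb R^n$, and its output is

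$$y=g(\sigma),\qquad \sigma_i=\operatorname{sgn}(x_i\cdot w_i).$$

For the TCM, $g$ is the majority function. At first we allow any odd Boolean function $g$, which covers unequal output weights and deeper trees. We write $g_i$ for the mean of $g(\sigma)\sigma_i$ over uniform signs, and set $d=n-1$ and $\alpha=p/N$ for $p$ queries.

The teacher $w$ is drawn from a prior $\mu_0$ under which no $w_i$ has an atom. The units may be dependent, and labels are noise free. Let $\mathcal F_t$ be the history of the first $t$ queries, $V_t$ the version space, and $\mu_t$ the posterior. The *single-student rule* draws one student $u=u^t$ from $\mu_t$. It then chooses the $x_i$ independently and uniformly among the unit vectors orthogonal to $u_i$. Given $\mathcal F_t$, teacher and student are independent samples from $\mu_t$.

We begin with the entropy decrease. Let $\bar y$ be the mean output under the current posterior $\mu$, and let $h(\bar y)$ be the entropy in nats of a sign with this mean. The expected information gain is $G(\mu)=\mathbb E\,h(\bar y)$.

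**(A)** *For every odd $g$, every such $\mu$, and every continuous convex $\phi$,*

$$\mathbb E\,\phi(\bar y)\le\frac12\int_{-1}^1\phi(z)\,dz,\qquad G(\mu)\ge\frac12+\frac23\Delta(\mu),\tag{1}$$

*where $\Delta\ge0$ is the cycle probability defined below.*

To prove this, take independent antisymmetric matrices $A_i$ with standard Gaussian entries above the diagonal. The vector $A_iu_i$ is standard Gaussian on $u_i^\perp$, so it can serve as $x_i$. The answer of network $w$ to the query built from $u$ is then

$$\mathcal T(w,u)=g\big((\operatorname{sgn}w_i^{\rm T}A_iu_i)_{i\le K}\big)=-\mathcal T(u,w).$$

For fixed matrices this is a *tournament* on weight space, and $\bar y=\int\mathcal T(w,u)\,\mu(dw)$ is the score of $u$. We apply Landau's argument for scores [11]. The games within a set $E$ cancel, so $\int_E\bar y\,d\mu\le\mu(E)[1-\mu(E)]$. Hence $\mathbb E\bar y=0$ and, for $|\beta|\le1$,

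$$\mathbb E(\bar y-\beta)_+\le\max_{0\le f\le1}\,[f(1-f)-\beta f]=(1-\beta)^2/4 .$$

The right side is the value for a uniform variable on $[-1,1]$. Convex functions are affine functions plus mixtures of these hinges, so the first inequality follows.

Let $\Delta$ be the probability that three independent samples $u,v,w$ form a cycle of $\mathcal T$. The indicator of a cycle is

$$\tfrac14[1+\mathcal T(u,v)\mathcal T(v,w)+\mathcal T(v,w)\mathcal T(w,u)+\mathcal T(w,u)\mathcal T(u,v)],$$

which gives the classical identity $\Delta=(1-3\,\mathbb E\bar y^2)/4$. The function $h(z)+z^2/2$ is concave and has mean $\frac12+\frac16$ on $[-1,1]$. This proves the second inequality.

No rule that sees the posterior only through one sample can guarantee more than $\frac12$. Indeed, let all units share one weight vector, uniform on an arc of length $\ell$, and place the arc at random on a fixed great circle. The joint law of sample and query does not depend on $\ell$. As $\ell\to0$, therefore, with probability tending to one no hidden output changes along the arc except at the sample. The mean gain is then at most $\frac12+o(1)$.

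The posterior mean offers no such guarantee. If $\mu$ consists of two sufficiently tight clusters of masses $f$ and $1-f$, a random hyperplane through the mean almost never cuts either of them. The gain can then be made as small as we please by taking $f$ small.

We turn next to the generalization error $\epsilon_{\rm g}$, the probability that $u^p$ and $w$ disagree on an isotropic random input. An entropy decrease does not by itself control $\epsilon_{\rm g}$, since all the information might concern one unit or one direction. Let $\theta(\cdot,\cdot)$ be angular distance, and put $\theta_i(t)=\theta(w_i,u_i^t)$.

**(B)** *There are absolute constants $L,c>0$ such that, for every odd $g$, every prior as above, and every set $E$ covered by $\mathcal N$ caps of radius $r$,*

$$\mathbb P[w_i\in E,\ \theta_i(p)>Lr]\le\mathcal N e^{-cg_i^2p}.\tag{2}$$

*For the TCM there are absolute constants $C,c'>0$ such that, for all $N$, $K$ and $p$,*

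$$\mathbb E\,\epsilon_{\rm g}\le C\min\big(e^{-c'\alpha/2},\ \sqrt K\,e^{-c'\alpha}\big).\tag{3}$$

Fix a unit $i$. For a subset $a$ of its sphere, write $\mu(a)$ for $\mu(w_i\in a)$. Write $\bar\sigma_a,\bar y_a$ for the posterior means of $\sigma_i,y$ given $w_i\in a$. Random sign changes of the inputs $x_j$, $j\ne i$, preserve the law of the query, and averaging $y$ over them gives $g_i\sigma_i$. By Jensen's inequality, every bounded scalar- or Hilbert-valued function $f(w)$ satisfies

$$\mathbb E\Big\|\int f\,y\,d\mu\Big\|^2\ge g_i^2\,\mathbb E\Big\|\int f\,\sigma_i\,d\mu\Big\|^2 .\tag{4}$$

This reduces the problem to the geometry of one sphere. There, a random hyperplane through $u$ separates $v$ from $z$ with probability

$$\angle_u(v,z)/\pi\le\theta(v,z)/\theta(v,\{u,-u\}).\tag{5}$$

Here $\angle_u$ is the angle at $u$ of the spherical triangle, and the inequality follows from the law of sines.

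Suppose $a$ has diameter $\eta$ and $b$ lies at distance at least $R\eta$ from $a$. We claim that, if $R$ exceeds an absolute constant,

$$\mathbb E[(\bar\sigma_a-\bar\sigma_b)^2\mid u_i\in a]\ge\tfrac14 .\tag{6}$$

Note that $\eta\le\pi/R$. Three samples from $a$ are exchangeable and have angle sum $\pi+O(\eta^2)$. Their mean angle is thus $\pi/3+O(\eta^2)$, so the conditional mean of $\bar\sigma_a^2$ is $\frac13-O(R^{-2})$.

Next take $u,v\in a$ and $z\in b$. The two angles at $u$ and $v$ sum to at least $\pi-O(1/R)$. If $\theta(u,z)\le3\pi/4$, this holds because the angle at $z$ is $O(1/R)$ by (5). Otherwise the two angles are supplementary to those of the triangle $(u,v,-z)$, whose area is $O(\eta)$. Exchanging $u$ and $v$ shows that the conditional mean of $\bar\sigma_a\bar\sigma_b$ is at most $O(1/R)$. This proves (6).

Now let $a$ be a cap of radius $r$ and centre $e$. Let $a'$ be the concentric cap of radius $\Lambda r$, and $b$ the complement of the concentric cap of radius $\Lambda^2r\le\pi$. For a large absolute constant $\Lambda$ and a small one $c_0>0$, whenever the conditional means are defined,

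$$\begin{aligned}\mathbb E(\bar y_{a'}-\bar y_b)^2&\ge c_0g_i^2&&\text{if }\mu(a')\ge\tfrac1{20},\\ \mathbb E(\bar y_a-\bar y)^2&\ge c_0g_i^2&&\text{if }\mu(a')<\tfrac1{20}.\end{aligned}\tag{7}$$

By (4), it suffices to bound the corresponding differences of $\bar\sigma$. The first line is immediate from (6). For the second there are two cases.

If $\mu(-a')\ge\frac9{10}$, apply (6) to $-a'$ and $a$. Since $|\bar\sigma_{-a'}-\bar\sigma|\le\frac15$, the root mean square of $\bar\sigma_a-\bar\sigma$ is at least $\sqrt{9/40}-\frac15>\frac14$.

Otherwise the complement $F$ of $a'\cup-a'$ has mass $f>\frac1{20}$. Comparing $\bar\sigma_a$ with $\operatorname{sgn}(x_i\cdot e)$ and using (5) gives

$$\mathbb E[\,|\bar\sigma_a|;\,u_i\in F]\ge f(1-2/\Lambda).$$

On the other hand, (1) with $g=\sigma_i$ gives

$$\mathbb E[\,|\bar\sigma|;\,u_i\in F]\le f(1-f)+\mathbb E(|\bar\sigma|-1+f)_+\le f-f^2/2.$$

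For $\Lambda\ge160$ the two bounds differ by at least $1/1600$, which completes the proof of (7).

To use both lines of (7) together, consider

$$\Psi_t=[\mu_t(a)\,\mu_t(a')\,\mu_t(b)]^{1/4}.$$

Put $P_a(y)=(1+y\bar y_a)/2$ and $P(y)=(1+y\bar y)/2$. By Bayes' rule, averaging over the next label multiplies $\Psi_t$ by $\sum_y(P_aP_{a'}P_bP)^{1/4}$. The Cauchy–Schwarz inequality bounds this by the geometric mean of $\sum_y\sqrt{P_aP}$ and $\sum_y\sqrt{P_{a'}P_b}$. Also

$$\sum_y\sqrt{P_aP}\le1-(\bar y_a-\bar y)^2/8,\tag{8}$$

and likewise for the other pair. Thus (7) gives $\mathbb E\Psi_p\le e^{-c_0g_i^2p/16}$. Finally,

$$\mathbb P[w_i\in a,\ u_i^p\in b]=\mathbb E\,\mu_p(a)\mu_p(b)\le\mathbb E\Psi_p.$$

Summing over the caps proves (2) with $L=2\Lambda^2$. Because the prior is arbitrary, (2) can also be applied starting from any stopping time.

For majority, $g_i^2\ge1/(2K)$. The sphere is covered by $(5/r)^n$ caps of radius $r\le1$. Taking $r=5\exp(-cg_i^2p/2n)$ in (2) gives $\mathbb E\theta_i(p)\le Ce^{-c'\alpha}$, and this bound is trivial when $r>1$.

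On a random input the teacher's hidden outputs are uniform, and the student reverses each of them independently with probability $\theta_i/\pi$. Reversing $j$ outputs changes the majority only if their sum is at least as large in modulus as the sum of the rest. This has probability $O(\sqrt{j/K})$. Jensen's inequality and $\sqrt j\le j$ give the two bounds in (3).

The two terms in (3) have the form of the two regimes predicted in Ref. [1], with a crossover at $\epsilon_{\rm g}\sim K^{-1/2}$. Their decay constant does not deteriorate with $K$, but the value supplied by the proof is small. We now determine the true exponent in the final regime.

**(C)** *Consider the TCM with the uniform prior. For every $n\ge2$ and odd $K$ there is a constant $I=I(n,K)$ such that, in probability as $p\to\infty$,*

$$\frac1p\ln|V_p|\to-I,\qquad\frac1p\ln\epsilon_{\rm g}\to-\frac I{N-K}.\tag{9}$$

*For the perceptron $I(n,1)=\frac12$, whereas $\frac12<I(n,K)\le\ln2$ for $K\ge3$. Moreover,*

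$$\lim_{n\to\infty}I(n,K)=I_K:=\mathbb E\,h\big(g(U_1,\dots,U_K)\big),\tag{10}$$

*where the $U_i$ are independent and uniform on $[-1,1]$, and $g$ is extended multilinearly.*

The main difficulty is to exclude a lasting broken symmetry in which some units receive more of the information than others. We do this by showing that the learning process repeatedly forgets its past. Constants may now depend on $n$ and $K$.

We use an auxiliary *flat model*. Its weights lie in the open unit ball $D\subset\mathbb R^d$, and its hidden outputs are $\operatorname{sgn}\xi_i\cdot(w_i-u_i)$, with independent isotropic directions $\xi_i$. The teacher is uniform on a set $V_0\subset D^K$ that is a finite union of cells of a hyperplane arrangement. Results (1) and (2) hold here with $\theta$ the Euclidean distance. The proofs are the same: antisymmetry is explicit, angle sums equal $\pi$, and the antipodal cases disappear.

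A *box* is a product of $K$ open caps, or of balls in the flat model. Each box has standard coordinates in which it becomes $D^K$. For a cap with centre $e$ and radius $r$, use the homogeneous coordinates $(z^0,z')=(w_i\cdot e,\ w_i^\perp/\tan r)$, and identify the cap with $D$ through $z'/z^0$. A query through $u_i\in D$ becomes the form $\xi_i\cdot(z'-u_iz^0)$. Both the volume element and the law of $\xi_i$ agree with their flat versions up to normalization and a factor $1+O(r^2)$. Networks on which a queried hidden field vanishes form a null set, which we delete from $V_t$.

*(i) The version space is usually round.* Call $V_t$ *$\delta$-round* if it contains a box of volume at least $\delta|V_t|$. On the sphere, require also that the radii be at most $1/t$. We claim that in both models, for every $\gamma>0$, there is $\delta>0$ independent of $V_0$ with

$$\limsup_{p\to\infty}\frac1p\sum_{t<p}\mathbb P[V_t\text{ is not }\delta\text{-round}]\le\gamma.\tag{11}$$

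Fix a unit and write $\theta(t)=\theta_i(t)$. The key estimate is that, for some $\kappa>0$, all small $r$ and all $k\ge1$,

$$\sum_{s\ge0}\mathbb P[\theta(s)\le r,\ \theta(s+k)>re^{-\kappa k}]\le Ce^{-\kappa k}.\tag{12}$$

Take caps $a$ of radius $2r$ around the points of a maximal $r$-separated set. If $\theta(s)\le r$, one of them contains both $w_i$ and $u_i^s$. Their enlargements $a'$ have bounded overlap, so it suffices to bound the contribution of each $a$ by $Ce^{-\kappa k}\mu_0(a')$.

Let $\tau$ be the first time at which $\mu_t(a')\ge\frac1{20}$. The martingale maximal inequality gives $\mathbb P(\tau<\infty)\le20\mu_0(a')$. Cover $a$ by $Ce^{d\kappa k}$ caps of radius $re^{-\kappa k}/L$, and choose $(d+2)\kappa\le cg_i^2$. Applying (2) from time $\tau$ and summing a geometric series shows that the times $s\ge\tau$ contribute at most $Ce^{-2\kappa k}\mu_0(a')$.

For $s<\tau$, apply (2) from time $s+1$. Given $\mathcal F_{s+1}$, the probability that $w_i\in a$ and $\theta(s+k)>re^{-\kappa k}$ is at most

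$$\min\{\mu_{s+1}(a),\,Ce^{-2\kappa k}\}\le Ce^{-\kappa k}\mu_{s+1}(a)^{1/2}.$$

Averaging over the label and then over the event $u_i^s\in a$ bounds the contribution of these times by $Ce^{-\kappa k}\,\mathbb E\sum_{s<\tau}\mu_s(a)^{3/2}$.

Now $\mu_s(a)^{3/2}$ is a submartingale with mean at most $\mu_0(a)$. Averaging over a label multiplies it by

$$\sum_yP_a^{3/2}P^{-1/2}\ge\Big(\sum_y\sqrt{P_aP}\Big)^{-1}.$$

Before $\tau$, the mean of this factor is at least $1+c_0g_i^2/8$, by (7) and (8). Summing the increments gives $\mathbb E\sum_{s<\tau}\mu_s(a)^{3/2}\le C\mu_0(a)$, and (12) follows.

Put $\ell_t=-\ln\theta(t)$. Since labels are binary,

$$\mathbb E\,|V_t|^{-1}\le2^t/|V_0|.\tag{13}$$

Hence $\mathbb P[\theta(t)\le r]\le C(V_0)\,r^d2^t$. Together with (2) and the Borel–Cantelli lemma, this gives $2\kappa t\le\ell_t\le t$ for all large $t$, almost surely, after decreasing $\kappa$ if necessary.

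Fix a large integer $M$, and consider pairs $s<t\le p$ with

$$\ell_t\le\ell_s+\kappa(t-s)-M.$$

Each fixed $s$ belongs to only finitely many such pairs, so the finitely many exceptional values of $s$ contribute $o(p)$. Every remaining pair is counted in (12) at the $M$ scales $r=e^{-j}$ with integer $j\in(\ell_s-M,\ell_s]$. Summing (12) over $k$ and over $j\le p$ shows that, outside an expected fraction $C/M+o(1)$ of the times $t$,

$$\theta(s)\ge\theta(t)\,e^{\kappa(t-s)-M}\quad\text{for all }s<t.$$

When $\theta(s)\le\pi/2$, the hyperplane queried at time $s$ is at distance at least $\zeta_s\theta(s)/2$ from $w_i$. Here $\zeta_s$ is the modulus of one coordinate of a random unit vector in $\mathbb R^d$, so $\mathbb P(\zeta_s<z)\le Cz$. With probability $1-Ce^{-M}$ we thus have $\zeta_s\ge e^{-M-\kappa(t-s)}$ for all $s<t$. The finitely many other hyperplanes, including those defining $V_0$, stay at a positive distance from $w_i$ while $\theta(t)\to0$.

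Let $\rho_i(t)$ be the distance from $w_i$ to its nearest hyperplane. We have shown that $\theta_i(t)\le2e^{2M}\rho_i(t)$ for all $i$, outside an expected fraction $C/M+o(1)$ of the times. The box $B$ with centres $w_i$ and radii $\rho_i(t)$ lies in $V_t$, and eventually $\rho_i(t)\le\theta_i(t-1)\le1/t$.

Given $w$ and $\mathcal F_t$, the student is uniform on $V_t$. If $|B|<\delta|V_t|$, it therefore falls in the $2e^{2M}$-fold enlargement of $B$ with probability at most $C_M\delta$. Choosing $M$ large and then $\delta$ small proves (11).

*(ii) A round version space can be erased.* In standard coordinates, consider a record $\omega$ of $q$ students in $D^K$, their directions $\xi$, and the labels. Let $W(\omega)$ be the set of all networks on the full product of spheres that reproduce these $q$ labels. Call $\omega$ *confining* if each student reproduces the earlier labels and $\emptyset\ne W(\omega)\subset D^K$. We claim that, for some $q$, the confining records have positive measure.

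Consider the forms $\lambda_v(z)=z^0-v\cdot z'$ with first coordinate $|v_1|>1$. Each is positive at the centre $o$ of $D$ and vanishes at the point $u_v=(1/v_1,0,\dots,0)$ of $D$. At every $z\notin D$ one of them is negative, and by compactness finitely many suffice. Take $Kd+1$ copies of each, and perturb them so that any $n$ are linearly independent. A weight vector then annihilates at most $d$ of the forms. Hence for every network outside $D^K$, some form is negative on one unit and nonzero on all units.

For each form, ask the $2^K$ queries $(s_1\lambda_v,\dots,s_K\lambda_v)$ with $s\in\{\pm1\}^K$. Label them by the teacher $(o,\dots,o)$, whose answers are $g(s)$. For a suitable form, a network outside $D^K$ answers $g(s_1\sigma_1,\dots,s_K\sigma_K)$ with some $\sigma_i=-1$. This is a different function of $s$, because its coefficient of $s_i$ is $-g_i\ne g_i$.

Thus every network outside $D^K$ violates a query at which all its hidden fields are nonzero. By compactness, this persists under small perturbations of the queries. Perturb them so that their values of $|v_1|$ are distinct, ask them in order of increasing $|v_1|$, and use the students $(u_v,\dots,u_v)$. Each earlier form is positive at each later student. This record and all nearby records with the same labels are therefore confining, as claimed.

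Let $\nu$ be the probability law on confining records with density proportional to $|W(\omega)|$. Suppose $V_t$ is $\delta$-round, and use the coordinates of its box. Along a confining record, each student has density at least a constant times $\delta$. The labels together have probability at least a constant times $\delta|W(\omega)|$. The law of the next $q$ queries therefore dominates $\pi_\delta\nu$ for some constant $\pi_\delta>0$.

We now use the splitting construction for Markov chains [12]. An auxiliary coin, whose bias depends only on the observed history, defines a *restart* of probability $\pi_\delta$. Given a restart, the record has law $\nu$ independently of the past. The new version space is exactly $W(\omega)$, so all older examples have become redundant.

*(iii) The exponents exist and are equal.* Start the flat model from $W(\omega)$ with $\omega\sim\nu$, and fix $\delta$ corresponding to $\gamma=\frac12$. Attempt a restart whenever the version space is $\delta$-round and no attempt is in progress. Choose the box by a fixed rule in the coordinates of the last restart.

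The flat dynamics is invariant under translating and rescaling each unit separately. The cycles between restarts are therefore independent and identically distributed. By (11), the expected number of restarts grows linearly in time. The elementary renewal theorem then shows that the cycle length $T$ has finite mean.

Let $B_k$ be the box of the $k$th restart. Its log-radii are random walks with nonpositive increments. Between restarts $k$ and $k+1$ we have $B_{k+2}\subset V_t\subset B_k$. The law of large numbers gives deterministic constants $\chi_i$ such that, almost surely,

$$\frac1t\ln\operatorname{diam}_iV_t\to-\chi_i,\qquad\frac1t\ln|V_t|\to-d\sum_i\chi_i=:-I.\tag{14}$$

Here $\operatorname{diam}_i$ is the diameter of the projection on unit $i$. By (13), $I\le\ln2$.

On the sphere, (11) holds for arbitrarily small $\gamma$, while $\nu$ does not depend on $\delta$. With probability tending to one, a restart therefore occurs between times $p^{3/4}$ and $p^{4/5}$. Its box has radii $O(p^{-3/4})$, and by (13) its log-radii are $o(p)$. From then until time $p$, the process can be coupled to the flat one with failure probability $O(p\cdot p^{-3/2})$. Hence (14) holds in probability on the sphere too. The spherical problem is symmetric under permutations of the units, so all the $\chi_i$ equal $I/(N-K)$.

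The largest angle $\max_i\theta_i(p)$ is at most $\max_i\operatorname{diam}_iV_p$. Its conditional probability of being below $r$ is at most $Cr^{N-K}/|V_p|$. It therefore decays with exponent $I/(N-K)$. For fixed $K$ and angles below $\pi/2$, the error $\epsilon_{\rm g}$ is within constant factors of this angle. The upper bound is a union bound, and the lower bound comes from inputs on which exactly one hidden output differs. This proves (9).

In the flat model, the actual entropy decreases minus their conditional means are martingale differences with bounded variance. Thus

$$I=\lim_{p\to\infty}\frac1p\sum_{t<p}G(\mu_t).\tag{15}$$

For $K=1$, the variable $\bar y$ is uniform, so $I=\frac12$. For general $K$, applying (1) at all times and retaining $\Delta$ at the restarts gives

$$I\ge\frac12+\frac23\,\frac{\mathbb E_\nu\Delta}{\mathbb E\,T}.$$

For a uniform posterior on a box, the mean hidden outputs are independent and uniform. In terms of the Fourier coefficients $\hat g_S$ of $g$,

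$$\Delta=\frac14-\frac34\sum_S3^{-|S|}\hat g_S^2 .\tag{16}$$

This is Kalai's formula for the probability of a Condorcet cycle [13], with the hidden units as voters. It is positive for $K\ge3$, since majority is odd and not linear. Every $W(\omega)$ contains a box, so $\mathbb E_\nu\Delta>0$ and $I>\frac12$.

*(iv) Large receptive fields.* It remains to prove (10). We work in the flat model with Gaussian $\xi_i$ and fix a unit $i$. Let $\Phi$ be the unit-norm feature map of the kernel $k(z,v)=e^{-|z-v|^2/r^2}$. The posterior mean of $\Phi(w_i)$ is a martingale of norm at most one. Given the query, its increment has mean square $\|\operatorname{Cov}_t(\Phi,y)\|^2/(1-\bar y^2)$. By (4),

$$\sum_t\mathbb E\|\operatorname{Cov}_t(\Phi,\sigma_i)\|^2\le g_i^{-2}.\tag{17}$$

For $v\in D$, define

$$H(\beta)=\operatorname{Cov}_t\big(k(w_i,v),\,\mathbf 1[\xi_i\cdot w_i\le\beta]\big).$$

As a function of the posterior quantile of $\beta$, this is 1-Lipschitz and vanishes at both ends. The quantile of $\xi_i\cdot u_i$ is uniform. Consequently,

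$$\sup|H|^3\le\tfrac32\,\mathbb E_uH(\xi_i\cdot u_i)^2\le\tfrac38\,\mathbb E_u\|\operatorname{Cov}_t(\Phi,\sigma_i)\|^2 .$$

The average of $H(\xi_i\cdot v+r)-H(\xi_i\cdot v-r)$ over $\xi_i$ is the posterior covariance of two strictly decreasing functions of $X=|w_i-v|/r$. They are $e^{-X^2}$ and the probability that a centred Gaussian of standard deviation $X$ lies in $[-1,1]$.

Say that $\mu_t$ *straddles* $r$ if, for some $v\in D$, both $X\le1$ and $X\ge e^\eta$ have posterior probability at least $\eta$. The covariance just described then exceeds a positive constant depending only on $\eta$. By (17), the expected number of times at which a given $r$ is straddled is at most $C(\eta,K)$, independently of $n$.

Take $r$ on the grid $e^{\eta\mathbb Z}$. Up to time $p$, only the scales between $e^{-p/d}$ and $2$ matter when $p$ is large. Indeed, smaller balls have posterior mass at most $C(V_0)e^{-p}/|V_p|$, which tends to zero because $I<1$. The expected long-run fraction of times at which some grid scale is straddled is therefore at most $C(\eta,K)/(\eta d)$.

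At all other times, for every $v\in D$, the $\eta$ and $1-\eta$ quantiles of $|w_i-v|$ differ by a factor at most $e^{2\eta}$. Let $n\to\infty$ and then $\eta\to0$. At a typical time, any fixed number of posterior samples then forms an asymptotically regular simplex in each unit.

The moment $\mathbb E\bar y^J$ is an average over one student and $J$ further samples. Their normalized hidden fields converge in law to $(Z_i^a-Z_i^0)/\sqrt2$, for $a=1,\dots,J$, with independent standard Gaussians $Z_i^a$. Given the $Z_i^0$, the signs are independent, and their means $U_i$ are independent and uniform on $[-1,1]$. Hence the time average of $\mathbb E\bar y^J$ tends to $\mathbb E\,g(U)^J$. Approximating $h$ uniformly by polynomials in (15) proves (10) and completes the proof of (C).

For many hidden units, the central limit theorem gives

$$\lim_{K\to\infty}I_K=\int\frac{dz}{\sqrt{2\pi}}\,e^{-z^2/2}\,h\big(\operatorname{erf}(z/2)\big)\approx0.574 .$$

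This is 83% of the limit $\ln2$ attained by exact bisection. With exact bisection, the perceptron and the TCM gain the same information from each query. With one student, the TCM gains strictly more, and is eventually learned faster than a perceptron with the same number of free parameters. The perceptron's tournament is locally a ranking, and a student near either end of a ranking asks a lopsided question. The cycles of majority voting pull the scores towards the middle.

Several questions remain. We have counted Gibbs samples and make no claim about the cost of producing one. The exact exponent (9) takes $p\to\infty$ at fixed size. In the opposite order of limits, used in Ref. [1], we have proved only the bounds (1)–(3). Finally, the tournament relies on disjoint receptive fields. In a fully connected committee machine one can still query orthogonally to all the weight vectors of one student, which needs no average over permuted copies of the network. Whether this rule also gains half a nat per query at late times is open.

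---

[1] P. Sollich, *Learning from minimum entropy queries in a large committee machine*, Phys. Rev. E **53**, R2060 (1996); arXiv:adap-org/9604001.

[2] H. S. Seung, M. Opper and H. Sompolinsky, in *Proceedings of COLT 1992*, p. 287.

[3] Y. Freund, H. S. Seung, E. Shamir and N. Tishby, Mach. Learn. **28**, 133 (1997).

[4] C. Tosh and S. Dasgupta, *Structural query-by-committee*, arXiv:1803.06586.

[5] H. Cui, L. Saglietti and L. Zdeborová, *Large deviations for the perceptron model and consequences for active learning*, arXiv:1912.03927.

[6] L. Chen, H. Hassani and A. Karbasi, *Near-optimal active learning of halfspaces via query synthesis in the noisy setting*, arXiv:1603.03515; M. Hopkins, D. Kane, S. Lovett and G. Mahajan, in *Proceedings of FOCS 2020*.

[7] T. R. Hancock, M. Golea and M. Marchand, Mach. Learn. **16**, 161 (1994).

[8] G. Wang and S. Dughmi, *On the sample complexity of active learning with membership queries*, arXiv:2609.27241.

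[9] W. Kinzel and P. Ruján, Europhys. Lett. **13**, 473 (1990).

[10] C. A. R. Hoare, Commun. ACM **4**, 321 (1961); S. Rodriguez and M. Ludkovski, *Generalized probabilistic bisection for stochastic root-finding*, arXiv:1711.00843.

[11] H. G. Landau, Bull. Math. Biophys. **15**, 143 (1953). The relation between scores and cycles is due to M. G. Kendall and B. Babington Smith, Biometrika **31**, 324 (1940).

[12] E. Nummelin, Z. Wahrsch. Verw. Gebiete **43**, 309 (1978); K. B. Athreya and P. Ney, Trans. Amer. Math. Soc. **245**, 493 (1978).

[13] G. Kalai, Adv. Appl. Math. **29**, 412 (2002).
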